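\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tight}{tight}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\non}{non}
\DeclareMathOperator{\add}{add}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Distributions of correspondences with nonmetrizable parameter spaces: countable tightness and applications to large games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under nowhere equivalence, regular conditional distributions of correspondences preserve closed graphs when the parameter ranges over a metric space. We determine how far metrizability can be relaxed among Hausdorff $k$-spaces, a class that contains all metric and all compact Hausdorff spaces. Closed graphs are preserved on every agent space satisfying nowhere equivalence if and only if the parameter space is countably tight. A single hyperfinite Loeb space carries all the counterexamples. On the Lebesgue interval the answer is independent of ZFC: it is countable tightness under the continuum hypothesis, whereas in the random real model every Hausdorff $k$-space is allowed. We apply these results to equilibria of large games. We also construct a large game that satisfies nowhere equivalence but has no equilibrium, even in mixed strategies. Its action space is compact and nonmetrizable, and its payoffs are continuous for each agent and strongly measurable for each fixed action distribution.
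\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks for which parameter spaces the closed graph property of individual correspondences survives aggregation. For integrals of correspondences with a metric parameter space, preservation results of this kind are classical; see \cite{Aumann}. For distributions of correspondences they are established on Loeb spaces in \cite{Sun}, on saturated spaces in \cite{KS}, and under the nowhere equivalence condition of \cite{HSS} in \cite{HS}. These papers look for the right condition on the space of agents.

Recently, Otsuka \cite{Otsuka} has shown that nowhere equivalence characterizes the regularity properties of regular conditional distributions even when the $\sigma$-algebras are not countably generated. His closed graph property, B4, still requires a metric parameter space. The restriction matters in that setting, because the natural parameter of a best-response correspondence is a transition probability, and without countable generation the space of transition probabilities is not metrizable. For this reason the equilibrium existence theorem of \cite{Otsuka} is proved by a different method.

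We find the exact extent to which B4 can be improved among Hausdorff $k$-spaces. It holds on every agent space satisfying nowhere equivalence if and only if the parameter space is \emph{countably tight}, meaning that each point in the closure of a set is in the closure of a countable subset (Theorem~\ref{the:main}). The counterexamples need only two values and no conditioning. They can be placed on one hyperfinite Loeb space, or on an agent space with any prescribed pair of measure algebras. Hence no richness condition on the measure algebras, such as saturation, yields a larger class.

On the Lebesgue interval the situation is different (Theorem~\ref{the:Lebesgue}). There, countable tightness is the exact condition for Hausdorff $k$-spaces if and only if $\aleph_1$ null sets cover the interval. In the random real model, B4 holds for all Hausdorff $k$-spaces. Thus, on a standard agent space, whether ``metric'' may be replaced by ``compact Hausdorff'' in B4 is independent of ZFC.

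Some ingredients have a long history. When the topology is determined by sequences, Fatou's lemma suffices, and weakly compact sets are customarily handled in this way; see, e.g., \cite{Khan86}. This does not cover countably tight compact spaces. They are sequential under the proper forcing axiom \cite{Balogh}, but under $\diamondsuit$ an infinite one can have no nontrivial convergent sequence \cite{Fedorchuk}. Our proof, which is in ZFC, combines weak compactness in $L^2$ with \v{S}apirovski\u{\i}'s theorem on $\pi$-bases. The necessity part transfers Sierpi\'nski's classical well-ordering example to free sequences; for its use on $[0,\omega_1]$, see \cite{Edgar}.

The closest earlier work on the underlying measure-theoretic question concerns pointwise compact sets of measurable functions, that is, integrands that are \emph{continuous} in the parameter; see \cite{IT,Fremlin75,FT,Talagrand,SF}. In particular, the set-theoretic hypothesis of our positive result on the Lebesgue interval is the one used for Pettis integrability in \cite{FT}. Correspondences lead instead to semicontinuous integrands. Fatou's lemma along filters on a countable set is studied in \cite{Solecki}.

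We give two applications to large games. First, a compact Hausdorff space is countably tight exactly when every continuous family of games indexed by a closed subset has an equilibrium correspondence with closed graph. Second, the existence theorem of \cite{Otsuka} assumes a metrizable action space and a strongly measurable game function. For games without traits we show that either assumption can be relaxed, but that relaxing both can destroy even mixed-strategy equilibria.

Section~\ref{sec:Basics} collects definitions and reduces the problem to a Fatou property. Section~\ref{sec:Regular} states the main results, and Section~\ref{sec:Games} treats large games. The main proofs are in Section~\ref{sec:Proof}.

\section{Basics}
\label{sec:Basics}

An \emph{agent space} is a quadruple $(T,\mathcal T,\mathcal F,\lambda)$ in which $(T,\mathcal T,\lambda)$ is a complete probability space, $\mathcal F\subset\mathcal T$ is a $\sigma$-algebra containing the null sets, and $\mathcal T$ is \emph{nowhere equivalent} to $\mathcal F$. By \cite[Theorem~1]{Otsuka}, the last condition holds if and only if some atomless sub-$\sigma$-algebra of $\mathcal T$ is independent of $\mathcal F$. Adding the null sets to $\mathcal F$ does not affect it.

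Let $X$ be a Polish space and $\mathcal G\subset\mathcal F$ a $\sigma$-algebra. We write $\mathcal R^{\mathcal G}(X)$ for the $\mathcal G$-measurable transition probabilities from $T$ to $X$, identified when they agree almost everywhere. Its weak topology is generated by the functionals
\[
\langle c,\kappa\rangle:=\int_T\int_X c(t,x)\,\kappa(t,dx)\,d\lambda(t),
\]
where $c$ is a bounded $\mathcal G$-Carath\'eodory function ($\mathcal G$-measurable in $t$ and continuous in $x$). If $X$ is compact, then $\mathcal R^{\mathcal G}(X)$ is a compact convex subset of a Hausdorff locally convex space \cite[Theorem~2.3]{Balder}. The regular conditional distribution $\mu^{f\mid\mathcal G}$ of a $\mathcal T$-measurable $f:T\to X$ satisfies
\begin{equation}\label{eq:rcd}
\langle c,\mu^{f\mid\mathcal G}\rangle=\int_T c(t,f(t))\,d\lambda(t).
\end{equation}

Correspondences have nonempty values. We call $F:T\rightrightarrows X$ $\mathcal F$-measurable if its graph belongs to $\mathcal F\otimes\mathcal B(X)$, and we put
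\[
\mathcal R^{(\mathcal T,\mathcal G)}_F:=\{\mu^{f\mid\mathcal G}: f\text{ is $\mathcal T$-measurable and }f(t)\in F(t)\text{ a.e.}\}.
\]
The next definition is property B4 of \cite{Otsuka} for a given parameter space.

\begin{definition}
A topological space $Z$ is \emph{admissible} for an agent space if the correspondence $H(z):=\mathcal R^{(\mathcal T,\mathcal G)}_{G(\cdot,z)}$ has a closed graph in $Z\times\mathcal R^{\mathcal G}(X)$ whenever $X$ is Polish, $\mathcal G\subset\mathcal F$ is a $\sigma$-algebra, and $G:T\times Z\rightrightarrows X$ satisfies the following conditions:
\begin{enumerate}[label=(G\arabic*)]
\item each $G(\cdot,z)$ is $\mathcal F$-measurable;
\item each $G(t,\cdot)$ has a closed graph;
\item $G(t,z)\subset F(t)$ for all $(t,z)$, where $F$ is $\mathcal F$-measurable and has compact values almost everywhere.
\end{enumerate}
\end{definition}

\begin{theorem}[{\cite[Theorem~3]{Otsuka}}]\label{the:Otsuka}
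The following hold on every agent space.\footnote{The range space is infinite in \cite{Otsuka}. For these implications a finite one can simply be enlarged.}
\begin{enumerate}[label=(\roman*)]
\item If $F$ is closed-valued and $\mathcal F$-measurable, then $\mathcal R^{(\mathcal T,\mathcal G)}_F$ is convex and weakly closed.
\item Every element of $\mathcal R^{\mathcal G}(X)$ is $\mu^{f\mid\mathcal G}$ for some $\mathcal T$-measurable $f$.
\item Every metric space is admissible.
\end{enumerate}
\end{theorem}

A Hausdorff space is a \emph{$k$-space} if a set is closed whenever its intersection with each compact subspace is closed. Sequential Hausdorff spaces, and in particular metric spaces, are $k$-spaces; so are locally compact Hausdorff spaces. The \emph{tightness} $\tight(Z)$ is the least infinite cardinal $\theta$ such that, whenever $p\in\overline D$, there is $D_0\subset D$ with $|D_0|\le\theta$ and $p\in\overline{D_0}$. Passing to a subspace does not increase it. The space is \emph{countably tight} if $\tight(Z)=\aleph_0$.

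A \emph{local $\pi$-base} at $p$ is a family of nonempty open sets such that every neighborhood of $p$ contains one of them. Its members need not contain $p$. A transfinite sequence $(z_\xi)$ is \emph{free} if, for every $\gamma$, the sets $\{z_\xi:\xi<\gamma\}$ and $\{z_\xi:\xi\ge\gamma\}$ have disjoint closures. We use three standard facts; see \cite[Chapters~3 and~5]{Juhasz}.

\begin{theorem}\label{the:top}
Let $Z$ and $Z'$ be compact Hausdorff spaces.
\begin{enumerate}[label=(\roman*)]
\item \textnormal{(\v{S}apirovski\u{\i})} Each point of $Z$ has a local $\pi$-base of cardinality at most $\tight(Z)$.
\item \textnormal{(Arhangel'ski\u{\i})} If $\theta$ is infinite and $\tight(Z)>\theta$, then $Z$ contains a free sequence of length $\theta^+$.
\item \textnormal{(Malykhin)} If $Z$ and $Z'$ are countably tight, so is $Z\times Z'$.
\end{enumerate}
\end{theorem}

Let $\cov(\lambda)$ be the least number of null sets needed to cover some set of positive measure. Countable additivity gives $\cov(\lambda)\ge\aleph_1$. For the ideal $\mathcal N$ of Lebesgue null subsets of $[0,1]$, we write $\add(\mathcal N)$ for the least number of null sets with nonnull union, $\cov(\mathcal N)$ for the least number that cover $[0,1]$, and $\non(\mathcal N)$ for the least size of a nonnull set. If $\lambda$ is Lebesgue measure, taking rational translates shows that $\cov(\lambda)=\cov(\mathcal N)$.

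\begin{definition}
A family $(C_t)_{t\in T}$ of closed, possibly empty, subsets of $Z$ is \emph{measurable} if
\[
E_z:=\{t\in T: z\in C_t\}\in\mathcal T\qquad\text{for every }z\in Z.
\]
The space $Z$ has the \emph{Fatou property} if $z\mapsto\lambda(E_z)$ is upper semicontinuous for every such family.
\end{definition}

\begin{lemma}\label{lem:reduction}
Fix an agent space and a topological space $Z$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $Z$ has the Fatou property. If $u:T\times Z\to\mathbb R$ is bounded, $\mathcal T$-measurable in $t$ and upper semicontinuous in $z$, then $z\mapsto\int u(t,z)\,d\lambda(t)$ is upper semicontinuous.
\item If $Z$ has the Fatou property, it is admissible.
\item If $Z$ is admissible, then $z\mapsto\lambda(E_z)$ is upper semicontinuous for every measurable family whose sets $E_z$ all belong to $\mathcal F$.
\end{enumerate}
\end{lemma}

\begin{proof}
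(i) We may assume $0\le u\le1$. The integral is then the uniform limit of the upper semicontinuous functions
\[
z\longmapsto\frac1m\sum_{j=1}^m\lambda\{t:u(t,z)\ge j/m\}.
\]

(ii) Let $G$ satisfy (G1)--(G3), and let $\nu\notin H(p)$. The set $H(p)$ is nonempty by the measurable selection theorem, and it is closed and convex by Theorem~\ref{the:Otsuka}. By separation, there are a bounded $\mathcal G$-Carath\'eodory function $c$ and a number $s$ such that
\[
\sup_{\kappa\in H(p)}\langle c,\kappa\rangle<s<\langle c,\nu\rangle .
\]
Put $u(t,z):=\max_{x\in G(t,z)}c(t,x)$ if $F(t)$ is compact, and $u(t,z):=0$ otherwise. In the first case, $\{z:u(t,z)\ge r\}$ is the projection of a closed subset of $Z\times F(t)$ along a compact factor, so it is closed. Thus $u$ is upper semicontinuous in $z$.

Since $\mathcal T$ is complete, the measurable projection and selection theorems \cite[Chapter~III]{CV} show that $u(\cdot,z)$ is $\mathcal T$-measurable and that the maximum is attained almost everywhere by a $\mathcal T$-measurable selection. By \eqref{eq:rcd},
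\[
\max_{\kappa\in H(z)}\langle c,\kappa\rangle=\int_T u(t,z)\,d\lambda(t).
\]
By (i), the set $\{z:\int u(t,z)\,d\lambda<s\}\times\{\kappa:\langle c,\kappa\rangle>s\}$ is open. It contains $(p,\nu)$ and does not meet the graph of $H$.

(iii) Take $X=\{0,1\}$ and $\mathcal G=\{\emptyset,T\}$. Let $G(t,z)=\{0,1\}$ if $z\in C_t$, and $G(t,z)=\{0\}$ otherwise. Then (G1)--(G3) hold. Identify a distribution on $X$ with its mass at $1$. As $\lambda$ is atomless, $H(z)=[0,\lambda(E_z)]$. If this correspondence has a closed graph, each set $\{z:\lambda(E_z)\ge s\}$ is closed.
\end{proof}

\section{Regular conditional distributions with general parameter spaces}
\label{sec:Regular}

Call an agent space \emph{$\aleph_1$-covered} if $T$ is a union of $\aleph_1$ null sets. We first record that such spaces exist in ZFC and can be arbitrarily rich.

\begin{proposition}\label{pro:covered}
\begin{enumerate}[label=(\roman*)]
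\item For every agent space there is an $\aleph_1$-covered agent space whose pair of measure algebras is isomorphic to that of $(\mathcal T,\mathcal F)$.
\item In a suitable $\aleph_1$-saturated nonstandard universe, there is an $\aleph_1$-covered agent space for which $(T,\mathcal T,\lambda)$ is a hyperfinite Loeb counting space.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Give $\omega_1$ the probability measure that is zero on countable sets and one on their complements. Take the completed product $T\times\omega_1$, with the sub-$\sigma$-algebra generated by the null sets and the sets $E\times\omega_1$, $E\in\mathcal F$. Each measurable set agrees almost everywhere with some $E\times\omega_1$, $E\in\mathcal T$. Hence the measure algebras and nowhere equivalence are unchanged. The null sets $T\times\{\xi\}$ cover the product.

(ii) Take an elementary chain $(V_\xi)_{\xi<\omega_1}$ of nonstandard universes such that $V_0$ contains an infinite integer $n$ and $V_{\xi+1}$ is $|V_\xi|^+$-saturated. The union is $\aleph_1$-saturated, because any countably many internal sets belong to one $V_\xi$. In the union, give $T=\{1,\dots,n\}^2$ its Loeb counting measure, and let $\mathcal F$ be generated by the first coordinate and the null sets. The second coordinate witnesses nowhere equivalence.

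Let $T_\xi$ be the set of points of $T$ that belong to $V_\xi$. Every finite subset of $T_\xi$ has fewer than $n$ elements. By the saturation of $V_{\xi+1}$, the whole of $T_\xi$ lies in an internal set with at most $n$ elements. So $T_\xi$ is null, and $T=\bigcup_{\xi<\omega_1}T_\xi$.
\end{proof}

The following characterization is our main result.

\begin{theorem}\label{the:main}
For a Hausdorff $k$-space $Z$, the following conditions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $Z$ is countably tight.
\item $Z$ is admissible for every agent space.
\item $Z$ is admissible for some $\aleph_1$-covered agent space.
\end{enumerate}
\end{theorem}

It is a consequence of two bounds that apply to a fixed agent space.

\begin{theorem}\label{the:bounds}
Fix an agent space and a Hausdorff $k$-space $Z$.
\begin{enumerate}[label=(\roman*)]
\item If $\tight(Z)<\cov(\lambda)$, then $Z$ has the Fatou property and is admissible.
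\item Let $\theta$ be an infinite cardinal, and suppose that $T$ is the union of an increasing family $(N_\xi)_{\xi<\theta^+}$ of null sets. If $\tight(Z)>\theta$, then $Z$ is not admissible. The failure occurs with $X=\{0,1\}$ and trivial $\mathcal G$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Sections~\ref{sec:suff} and~\ref{sec:nec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Since $\cov(\lambda)\ge\aleph_1$, Theorem~\ref{the:bounds}(i) gives (i)$\Rightarrow$(ii). Proposition~\ref{pro:covered} gives (ii)$\Rightarrow$(iii). A cover by $\aleph_1$ null sets can be made increasing by taking countable unions, so Theorem~\ref{the:bounds}(ii) with $\theta=\aleph_0$ gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{remark}\label{rem:examples}
If $A$ is compact metric, then $\mathcal R^{\mathcal F}(A)$ is countably tight. Indeed, take a dense sequence $(g_n)$ in the unit ball of $C(A)$. The map $\kappa\mapsto(2^{-n}\int g_n(a)\,\kappa(\cdot,da))_n$ embeds $\mathcal R^{\mathcal F}(A)$ in the Hilbert space $\ell^2(L^2(\mathcal F))$ with its weak topology, which is countably tight by Kaplansky's theorem. In contrast, $[0,1]^I$ for uncountable $I$ is compact and not countably tight. The same is true of the weak$^*$ compact set of finitely additive probabilities on $\mathbb N$, which contains $\beta\mathbb N$.
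\end{remark}

We turn to standard agent spaces. An example is the Lebesgue interval with $\mathcal F$ generated by the odd binary digits and the null sets.

\begin{theorem}\label{the:Lebesgue}
Fix an agent space for which $(T,\mathcal T,\lambda)$ is the Lebesgue unit interval.
\begin{enumerate}[label=(\roman*)]
\item The admissible Hausdorff $k$-spaces are exactly the countably tight ones if and only if $\cov(\mathcal N)=\aleph_1$.
\item If $\add(\mathcal N)=\cov(\mathcal N)=\theta^+$, then a Hausdorff $k$-space is admissible if and only if its tightness is at most $\theta$.
\item If $\non(\mathcal N)<\cov(\mathcal N)$, then every Hausdorff $k$-space has the Fatou property and is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:Leb}.
\end{proof}

The continuum hypothesis implies $\cov(\mathcal N)=\aleph_1$. Martin's axiom with $2^{\aleph_0}=\theta^+$ implies the hypothesis of (ii), and the hypothesis of (iii) holds in the random real model; see \cite{BJ}. Consequently, if ZFC is consistent, it neither proves nor refutes that all compact Hausdorff spaces are admissible on the Lebesgue interval.

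The $k$-space assumption cannot be removed from the positive results.

\begin{proposition}\label{pro:ball}
Fix an agent space in which $\mathcal F$ is atomless. The closed unit ball of a Banach space, with the weak topology, is admissible if and only if the space contains no isomorphic copy of $\ell^1$. Moreover, the ball of $\ell^1$ has a countable subspace that is not admissible.
\end{proposition}

\begin{proof}
In a Banach space without $\ell^1$, each point in the weak closure of a bounded set is the weak limit of a sequence from that set \cite{OR,BFT}. The ball is therefore a countably tight $k$-space, and Theorem~\ref{the:main} applies.

Now let $(r_n)$ be independent $\mathcal F$-measurable symmetric signs, and put
\[
C_t:=\Big\{x\in\ell^1:\ \|x\|_1\le1,\ \Big|\sum_n r_n(t)x_n\Big|\ge1\Big\}.
\]
These sets are weakly closed, each $E_x$ belongs to $\mathcal F$, and $E_0=\emptyset$. On the set $D:=\{(e_n-e_m)/2:n\ne m\}$ we have $\lambda(E_x)=1/2$. Given finitely many bounded sequences, the Bolzano--Weierstrass theorem provides $n\neq m$ at which each of them takes almost equal values. Hence $0$ is in the weak closure of $D$. By Lemma~\ref{lem:reduction}(iii), neither the ball nor $D\cup\{0\}$ is admissible.

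Finally, an isomorphic embedding of $\ell^1$ with norm at most one maps its ball, homeomorphically for the weak topologies, onto a weakly closed subset of the ball of the larger space. The images of the sets $C_t$ give the same failure there.
\end{proof}

\section{Applications to large games}
\label{sec:Games}

We begin with the model of \cite[Section~4]{Otsuka}. It consists of an agent space, a compact metric action space $A$, a measurable trait space $S$, and an $\mathcal F$-measurable trait function $\alpha:T\to S$. The set $\mathcal M(S\times A)$ of probability measures carries the Hausdorff topology generated by integrals of bounded Carath\'eodory functions. A game is a strongly $\mathcal F$-measurable map $t\mapsto v_t$ into the Banach space $\mathcal V:=C_b(A\times\mathcal M(S\times A))$. A pure-strategy equilibrium is a $\mathcal T$-measurable $f:T\to A$ such that $f(t)$ maximizes $v_t(\cdot,\lambda(\alpha,f)^{-1})$ for almost every $t$.

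A \emph{continuous family of games} over a space $Y$ is a map $v:T\times Y\to\mathcal V$ such that each $v(\cdot,y)$ is a game and each $v(t,\cdot)$ is norm continuous. Its \emph{equilibrium correspondence} is
\[
\mathcal E(y):=\{\lambda(\alpha,f)^{-1}: f\text{ is a pure-strategy equilibrium of }v(\cdot,y)\}.
\]

\begin{theorem}\label{the:closed}
A compact Hausdorff space $Z$ is countably tight if and only if $\mathcal E$ has a closed graph for every agent space, every closed $Y\subset Z$, and every continuous family of games over $Y$.
\end{theorem}

\begin{proof}
Let $Z$ be countably tight, and put $K:=\mathcal R^{\mathcal F}(A)$. For $\kappa\in K$, let $\rho_\kappa$ be the image of $\kappa(t,da)\,d\lambda(t)$ under $(t,a)\mapsto(\alpha(t),a)$. The map $\kappa\mapsto\rho_\kappa$ is continuous, and it sends $\mu^{f\mid\mathcal F}$ to $\lambda(\alpha,f)^{-1}$. The function $v(t,y)(a,\rho_\kappa)$ is $\mathcal F$-measurable in $t$ and jointly continuous in $(y,\kappa,a)$. Hence
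\[
G(t,(y,\kappa)):=\operatorname*{arg\,max}_{a\in A}\ v(t,y)(a,\rho_\kappa)
\]
satisfies (G1)--(G3).

The compact space $Y\times K$ is countably tight by Remark~\ref{rem:examples} and Theorem~\ref{the:top}(iii). Apply Theorem~\ref{the:main} with $\mathcal G=\mathcal F$. It shows that $\{(y,\kappa):\kappa\in H(y,\kappa)\}$ is closed, and so compact. The graph of $\mathcal E$ is the image of this set under $(y,\kappa)\mapsto(y,\rho_\kappa)$, and is therefore closed.

Conversely, suppose that $Z$ is not countably tight, and take an $\aleph_1$-covered agent space. Section~\ref{sec:nec} constructs a closed set $Y\subset Z$ and relatively clopen sets $C_t\subset Y$ with two properties. Each $E_y$ is empty or conull, and some $p$ with $E_p=\emptyset$ is in the closure of $\{y:\lambda(E_y)=1\}$. Let $S$ be a singleton, $A=\{0,1\}$, and
\[
v(t,y)(a,\rho):=a\,\big(\mathbf 1_{C_t}(y)-\tfrac12\big).
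\]
This is a continuous family. We have $\mathcal E(y)=\{\delta_1\}$ whenever $\lambda(E_y)=1$, but $\mathcal E(p)=\{\delta_0\}$.
\end{proof}

We next consider games without traits whose action space $A$ is only compact Hausdorff. Existence results for equilibrium distributions with nonmetrizable actions, under other hypotheses, can be found in \cite{Khan89}. Let $\mathcal M(A)$ be the space of Radon probability measures with the weak$^*$ topology.

\begin{definition}
A \emph{Carath\'eodory game} is a family of functions $v_t\in C(A\times\mathcal M(A))$ such that $t\mapsto v_t(\cdot,\rho)\in C(A)$ is strongly $\mathcal F$-measurable for each $\rho$.

A \emph{mixed profile} is a map $t\mapsto\kappa_t\in\mathcal M(A)$ such that $t\mapsto\int g\,d\kappa_t$ is $\mathcal T$-measurable for each $g\in C(A)$. Its distribution $\rho\in\mathcal M(A)$ is defined by $\int g\,d\rho=\iint g\,d\kappa_t\,d\lambda$. The profile is an \emph{equilibrium} if $\kappa_t$ is concentrated on the maximizers of $v_t(\cdot,\rho)$ for almost every $t$. It is \emph{pure} if each $\kappa_t$ is a Dirac measure.
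\end{definition}

For metrizable $A$, the space $C(A\times\mathcal M(A))$ is separable, and these are exactly the games of \cite{Otsuka} with a single trait.

\begin{theorem}\label{the:existence}
A Carath\'eodory game with a nonempty compact Hausdorff action space $A$ has a pure equilibrium in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal M(A)$ is countably tight;
\item $(T,\mathcal T,\lambda)$ is the Lebesgue interval and $\non(\mathcal N)<\cov(\mathcal N)$;
\item $t\mapsto v_t\in C(A\times\mathcal M(A))$ is strongly $\mathcal F$-measurable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L^0(C(A))$ be the space of classes of strongly $\mathcal F$-measurable maps into $C(A)$, with the metric $d(w,w')=\int\min\{1,\|w_t-w'_t\|\}\,d\lambda$. Define $W:\mathcal M(A)\to L^0(C(A))$ by $W(\rho)_t:=v_t(\cdot,\rho)$.

\emph{Step 1: $W$ is continuous.} In cases (a) and (b), $\mathcal M(A)$ has the Fatou property by Theorem~\ref{the:bounds}(i) or Theorem~\ref{the:Lebesgue}(iii). Fix $\rho_0$. The integrand defining $d(W(\rho),W(\rho_0))$ is measurable in $t$ and continuous in $\rho$. By Lemma~\ref{lem:reduction}(i), this distance is upper semicontinuous in $\rho$. It vanishes at $\rho_0$, so $W$ is continuous there. In case (c), approximating $t\mapsto v_t$ by simple functions exhibits $W$ as a uniform limit of continuous maps.

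\emph{Step 2: a metrizable quotient.} The range of $W$ is compact metric, and so separable. Hence there is a separable closed subspace $C_0\subset C(A)$ in which each $W(\rho)$ takes its values almost everywhere. Moreover, $W$ is uniformly continuous, so it depends only on the integrals of countably many functions in $C(A)$. Let $(g_n)$ list these functions together with a dense subset of $C_0$. Put $\pi:=(g_n)_n:A\to\mathbb R^{\mathbb N}$ and $B:=\pi(A)$.

Composition with $\pi$ identifies $C(B)$ with a closed subspace of $C(A)$ containing $C_0$. The map $\rho\mapsto\rho\pi^{-1}$ is a continuous surjection between the compact spaces $\mathcal M(A)$ and $\mathcal M(B)$, and hence a quotient map. Therefore $W(\rho)=\widehat W(\rho\pi^{-1})$ for a continuous $\widehat W:\mathcal M(B)\to L^0(C(B))$.

\emph{Step 3: a fixed point.} For $\sigma\in\mathcal M(B)$ define the Carath\'eodory function
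\[
c_\sigma(t,b):=\min\Big\{1,\ \max_{b'\in B}\widehat W(\sigma)_t(b')-\widehat W(\sigma)_t(b)\Big\}.
\]
Since $\int\sup_b|c_\sigma-c_{\sigma'}|\,d\lambda\le2d(\widehat W(\sigma),\widehat W(\sigma'))$, the map $(\sigma,\kappa)\mapsto\langle c_\sigma,\kappa\rangle$ is continuous on $\mathcal M(B)\times\mathcal R^{\mathcal F}(B)$. Write $\bar\kappa:=\int\kappa(t,\cdot)\,d\lambda$. The correspondence $\kappa\mapsto\{\kappa':\langle c_{\bar\kappa},\kappa'\rangle=0\}$ on $\mathcal R^{\mathcal F}(B)$ has a closed graph and convex values. Its values are nonempty by the measurable maximum theorem, so it has a fixed point $\kappa$ by the Kakutani--Fan--Glicksberg theorem.

By Theorem~\ref{the:Otsuka}(ii), $\kappa=\mu^{\hat f\mid\mathcal F}$ for a $\mathcal T$-measurable $\hat f:T\to B$. The distribution of $\hat f$ is $\bar\kappa$, and \eqref{eq:rcd} shows that $\hat f(t)$ maximizes $\widehat W(\bar\kappa)_t$ almost everywhere.

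\emph{Step 4: return to $A$.} This is a standard lifting argument. We have $L^\infty(\lambda)=C(\Omega)$ for an extremally disconnected compact space $\Omega$. The homomorphism $g\mapsto g\circ\hat f$ from $C(B)$ to $L^\infty(\lambda)$ is induced by a continuous map $\Omega\to B$. By Gleason's theorem \cite{Gleason}, this map factors continuously through the surjection $\pi$. So the homomorphism extends to a unital homomorphism $\Theta:C(A)\to L^\infty(\lambda)$.

Let $\ell$ be a multiplicative lifting of $L^\infty(\lambda)$, which exists by the von Neumann--Maharam theorem. For each $t$, the character $g\mapsto\ell(\Theta g)(t)$ is evaluation at a point $f(t)\in A$. Then $g\circ f$ is measurable for every $g\in C(A)$, and $\pi\circ f=\hat f$ almost everywhere. The distribution $\rho$ of $f$ satisfies $\rho\pi^{-1}=\bar\kappa$. Hence $v_t(\cdot,\rho)=\widehat W(\bar\kappa)_t\circ\pi$ almost everywhere, and $f$ is a pure equilibrium.
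\end{proof}

Without an assumption such as (a), (b) or (c), the conclusion is false.

\begin{theorem}\label{the:nonexistence}
There are an agent space and a Carath\'eodory game with action space $A=\beta\mathbb N\times\{0,1\}$ that has no equilibrium, pure or mixed.
\end{theorem}

\begin{proof}
Let $\mathbb N=\{1,2,\dots\}$. We use the following theorem of Fremlin and Talagrand \cite{FT}; see also \cite[\S464]{Fremlin4}. The coin-tossing measure on $\mathcal P(\mathbb N)$ has an extension $\tau$, known as Talagrand's measure, such that every finitely additive $\vartheta:\mathcal P(\mathbb N)\to[0,1]$ vanishing on finite sets is constant $\tau$-almost everywhere.

Let $T=\mathcal P(\mathbb N)\times\mathcal P(\mathbb N)\times[0,1]$, with the completed product of $\tau$, $\tau$ and Lebesgue measure. Let $\mathcal F$ be generated by the first two coordinates and the null sets. This is an agent space. For $t=(b,b',r)$, let $w_t\in C(\beta\mathbb N)$ extend $\mathbf 1_b-\mathbf 1_{b'}$. Given $\sigma\in\mathcal M(\beta\mathbb N)$, apply the theorem to $\vartheta(b):=\sigma(\overline b\setminus\mathbb N)$. It yields
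\begin{equation}\label{eq:FT}
\int w_t\,d\sigma=\sum_{n\in\mathbb N}\sigma(\{n\})\,w_t(n)\qquad\text{for almost every }t.
\end{equation}

Let $e\in C(\beta\mathbb N)$ extend $n\mapsto1/n$, so that $e$ vanishes exactly on $\beta\mathbb N\setminus\mathbb N$. For $\rho\in\mathcal M(A)$, let $\sigma_\rho$ be its first marginal, and put
\[
q_\rho:=\rho(\beta\mathbb N\times\{1\}),\qquad s_\rho:=\max\{0,\tfrac14-q_\rho\}.
\]
Define
\[
v_t((x,i),\rho):=-|e(x)-s_\rho|+i\,\Big(\Big|\int w_t\,d\sigma_\rho\Big|-\frac14\Big).
\]
Each $v_t$ is continuous. For fixed $\rho$, the functions $v_t(\cdot,\rho)$ lie on one line in $C(A)$, with a coefficient that is $\mathcal F$-measurable by \eqref{eq:FT}. So $v$ is a Carath\'eodory game.

Suppose that $\rho$ is the distribution of an equilibrium. The set $M$ of optimal first coordinates is the same for all agents. It is the zero set of the nonnegative continuous function $|e-s_\rho|-\min|e-s_\rho|$. Integrating this function gives $\sigma_\rho(M)=1$.

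If $q_\rho\ge1/4$, then $M=\beta\mathbb N\setminus\mathbb N$. By \eqref{eq:FT}, almost every agent strictly prefers $i=0$. Thus $q_\rho=0$, a contradiction.

If $q_\rho<1/4$, then $s_\rho>0$, and $M$ is contained in a pair of consecutive integers. Name them $j$ and $j'$ so that $\sigma_\rho(\{j\})\ge1/2$. The event $\{w_t(j)\ne0,\ w_t(j')=0\}$ has probability $1/4$. On it, $|\int w_t\,d\sigma_\rho|\ge1/2$, so these agents strictly prefer $i=1$. Thus $q_\rho\ge1/4$, again a contradiction.
\end{proof}

\begin{remark}
The contradiction uses only \eqref{eq:FT} and the joint distribution of the variables $w_t(n)$. It therefore persists on every extension of the probability space, including saturated ones.
\end{remark}

\section{Proofs of Theorems~\ref{the:bounds} and~\ref{the:Lebesgue}}
\label{sec:Proof}

\subsection{Proof of the sufficiency part of Theorem~\ref{the:bounds}}
\label{sec:suff}

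A function on a Hausdorff $k$-space is upper semicontinuous if its restrictions to compact subspaces are. It is therefore enough to prove the Fatou property for compact $Z$. We first describe a construction that is also used in Section~\ref{sec:Leb}.

Suppose that a compact Hausdorff space $Z$ fails the Fatou property. Then there are a measurable family $(C_t)$, a number $\varepsilon>0$, and a point $p$ in the closure of
\[
D:=\{z:\lambda(E_z)\ge\lambda(E_p)+\varepsilon\}.
\]
Keep $D$ fixed, and replace $C_t$ by $\emptyset$ for $t\in E_p$. We then have
\begin{equation}\label{eq:normal}
p\notin C_t\quad(t\in T),\qquad\lambda(E_z)\ge\varepsilon\quad(z\in D).
\end{equation}

Give the unit ball $\mathbb B$ of $L^2(\lambda)$ its weak topology, and let $K$ be the closure of $\{(z,\mathbf 1_{E_z}):z\in D\}$ in $Z\times\mathbb B$. Since $K$ is compact, its projection to $Z$ contains $p$. Choose $h$ with $(p,h)\in K$. Then $h\ge0$ and $\int h\,d\lambda\ge\varepsilon$. Fix a version of $h$, and put
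\[
P:=\{t:h(t)>0\},\qquad L:=\{z\in Z:(z,h)\in K\}.
\]
Thus $\lambda(P)>0$, and $L$ is a compact set containing $p$. The point of the next lemma is that the same set $P$ serves for every neighborhood $V$.

\begin{lemma}\label{lem:hit}
Let $V$ be a closed neighborhood in $Z$ of some point of $L$, and let $k\ge1$. Then
\[
L\cap V\cap C_{t_1}\cap\dots\cap C_{t_k}\ne\emptyset
\]
for $\lambda^k$-almost every $(t_1,\dots,t_k)\in P^k$.
\end{lemma}

\begin{proof}
By the definition of $L$, the function $h$ is in the weak closure of $\{\mathbf 1_{E_z}:z\in D\cap V\}$. We can therefore choose $z_n\in D\cap V$ recursively so that the vectors $x_n:=\mathbf 1_{E_{z_n}}-h$ satisfy $|\int x_nx_j\,d\lambda|<1/n$ for all $j<n$. The sequence $(x_n)$ is bounded. Testing against the closed span of the $x_j$ and against its orthogonal complement shows that $x_n\to0$ weakly.

Product functions span a dense subspace of $L^2(\lambda^k)$. Hence the indicators of the sets $(E_{z_n})^k$ converge weakly to $h^{\otimes k}$. For the set $R_m:=T^k\setminus\bigcup_{n\ge m}(E_{z_n})^k$, this gives
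\[
\int_{R_m}h^{\otimes k}\,d\lambda^k=\lim_n\lambda^k\big(R_m\cap(E_{z_n})^k\big)=0.
\]
So $R_m\cap P^k$ is null for every $m$.

Consequently, for almost every $(t_1,\dots,t_k)\in P^k$, the set $J$ of indices $n$ with $z_n\in C_{t_1}\cap\dots\cap C_{t_k}$ is infinite. Let $z$ be a cluster point of $(z_n)_{n\in J}$. It belongs to the closed set $V\cap C_{t_1}\cap\dots\cap C_{t_k}$. Since $\mathbf 1_{E_{z_n}}\to h$ weakly, $(z,h)$ is a cluster point of $(z_n,\mathbf 1_{E_{z_n}})_{n\in J}$. Hence $z\in L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:bounds}(i)]
Suppose that $Z$ is compact with $\tight(Z)<\cov(\lambda)$, and that the Fatou property fails. Construct $p$, $P$ and $L$ as above. Theorem~\ref{the:top}(i), applied to the compact space $L$, gives a local $\pi$-base $(U_i)_{i\in I}$ at $p$ in $L$ with
\[
|I|\le\tight(L)\le\tight(Z)<\cov(\lambda).
\]
Since $Z$ is regular, some point of $U_i$ has a closed neighborhood $V_i$ in $Z$ with $V_i\cap L\subset U_i$. By Lemma~\ref{lem:hit} with $k=1$, the set
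\[
N_i:=\{t\in P:C_t\cap U_i=\emptyset\}
\]
is null.

For each $t\in P$, the set $L\setminus C_t$ is a neighborhood of $p$ in $L$ by \eqref{eq:normal}, so it contains some $U_i$. Hence $P=\bigcup_{i\in I}N_i$, which contradicts $|I|<\cov(\lambda)$. This proves the Fatou property, and admissibility follows from Lemma~\ref{lem:reduction}(ii).
\end{proof}

\subsection{Proof of the necessity part of Theorem~\ref{the:bounds}}
\label{sec:nec}

\begin{proof}[Proof of Theorem~\ref{the:bounds}(ii)]
We first show that some compact subspace of $Z$ has tightness greater than $\theta$. Suppose not. Given $D\subset Z$, let $D'$ be the union of the closures of the subsets of $D$ of size at most $\theta$. Then $D'$ contains the closure of each of its own subsets of size at most $\theta$. It therefore meets each compact subspace in a closed set. As $Z$ is a $k$-space, $D'$ is closed, so $D'=\overline D$. This gives $\tight(Z)\le\theta$, contrary to assumption.

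By Theorem~\ref{the:top}(ii), there is thus a free sequence $(z_\xi)_{\xi<\theta^+}$ with compact closure $Y$. Put
\[
Y_\gamma:=\overline{\{z_\xi:\xi\le\gamma\}}\qquad(\gamma<\theta^+).
\]
Freeness gives $Y\setminus Y_\gamma=\overline{\{z_\xi:\xi>\gamma\}}$. So the $Y_\gamma$ form an increasing family of proper clopen subsets of $Y$. By compactness, some $p\in Y$ lies in none of them.

For $t\in T$ define
\[
r(t):=\min\{\xi:t\in N_\xi\},\qquad C_t:=Y_{r(t)}.
\]
If $z\in Y_\gamma$, then $E_z\supset T\setminus N_\gamma$, so $E_z$ is conull. If $z$ lies in no $Y_\gamma$, then $E_z=\emptyset$. In both cases $E_z\in\mathcal F$. Now $\lambda(E_{z_\xi})=1$ for all $\xi$ and $\lambda(E_p)=0$, although $p$ is in the closure of the points $z_\xi$. By Lemma~\ref{lem:reduction}(iii) and its proof, admissibility fails with $X=\{0,1\}$ and trivial $\mathcal G$.
\end{proof}

\subsection{Proof of Theorem~\ref{the:Lebesgue}}
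\label{sec:Leb}

Here $\lambda$ is Lebesgue measure on $T=[0,1]$. Fix a set $N\subset(0,1)$ of outer measure one and cardinality $\non(\mathcal N)$. Such a set is obtained from the rational translates of a nonnull set of least cardinality.

The next lemma is a variant of Rothberger's translation argument. We use a random diffeomorphism in place of a translation so that all finite tuples can be controlled at once.

\begin{lemma}\label{lem:generic}
Assume $\non(\mathcal N)<\cov(\mathcal N)$. For each $k\ge1$, let $\mathcal A_k$ be a family of at most $\non(\mathcal N)$ null subsets of $[0,1]^k$. Then there is $Q\subset[0,1]$ of outer measure one such that, for every $k$, no $k$-tuple of distinct points of $Q$ belongs to a member of $\mathcal A_k$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of sequences $w=(w_j)_{j\ge0}$ in $[0,1]$, with the product of Lebesgue measures. Put
\[
\psi_w(x):=x+x(1-x)\sum_{j\ge0}2^{-j-2}w_jx^j .
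\]
The derivative of $x^{j+1}(1-x)$ is $(j+1)x^j(1-x)-x^{j+1}$, a difference of two numbers in $[0,1]$. Hence $1/2\le\psi_w'\le3/2$. Since $\psi_w$ fixes $0$ and $1$, it is a bi-Lipschitz bijection of $[0,1]$. In particular, $\psi_w(N)$ has outer measure one.

Let $x_1,\dots,x_k\in N$ be distinct. For fixed $(w_j)_{j\ge k}$, the map
\[
(w_0,\dots,w_{k-1})\longmapsto(\psi_w(x_1),\dots,\psi_w(x_k))
\]
is affine. Its matrix is a Vandermonde matrix with rows and columns multiplied by nonzero numbers, so it is invertible. By Fubini's theorem, for each $R\in\mathcal A_k$, the set of $w$ with $(\psi_w(x_1),\dots,\psi_w(x_k))\in R$ is null.

As $k$, the tuple and $R$ vary, we obtain at most $\non(\mathcal N)$ null subsets of $\Omega$. The measure space $\Omega$ is isomorphic to the Lebesgue interval, so these sets do not cover it. Choose $w$ outside their union and put $Q:=\psi_w(N)$.
\end{proof}

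\begin{proof}[Proof of Theorem~\ref{the:Lebesgue}]
(i) If $\cov(\mathcal N)=\aleph_1$, the agent space is $\aleph_1$-covered, and Theorem~\ref{the:main} applies. If $\cov(\mathcal N)>\aleph_1$, the compact ordinal space $[0,\omega_1]$, which has tightness $\aleph_1$, is admissible by Theorem~\ref{the:bounds}(i).

(ii) Cover $[0,1]$ by null sets indexed by $\theta^+$. Since $\add(\mathcal N)=\theta^+$, the unions of proper initial segments of this family are null. They form an increasing cover, so both parts of Theorem~\ref{the:bounds} apply.

(iii) As in Section~\ref{sec:suff}, it suffices to consider compact $Z$. Suppose that the Fatou property fails, and take $(C_t)$, $p$ and $P$ from the construction there. By \eqref{eq:normal} and regularity, for each $t\in N$ there is a closed neighborhood $V_t$ of $p$ disjoint from $C_t$. For finite $I\subset N$ and $k\ge1$, let
\[
R_{I,k}:=\Big\{(s_1,\dots,s_k)\in P^k:\ \bigcap_{t\in I}V_t\cap C_{s_1}\cap\dots\cap C_{s_k}=\emptyset\Big\}.
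\]
Each of these sets is null by Lemma~\ref{lem:hit}, and there are at most $\non(\mathcal N)$ of them. Let $Q$ be the set that Lemma~\ref{lem:generic} provides for them. Then the family of closed sets
\[
\{V_t:t\in N\}\cup\{C_s:s\in Q\cap P\}
\]
has the finite intersection property. By compactness it has a common point $z$.

The measurable set $E_z$ is disjoint from $N$, because $z\in V_t$ for all $t\in N$. Since $N$ has outer measure one, $E_z$ is null. But $E_z$ contains $Q\cap P$, whose outer measure is $\lambda(P)>0$. This contradiction proves the Fatou property, and Lemma~\ref{lem:reduction}(ii) gives admissibility.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aumann} R.~J. Aumann, An elementary proof that integration preserves uppersemicontinuity, J. Math. Econom. 3 (1976) 15--18.

\bibitem{Balder} E.~J. Balder, Generalized equilibrium results for games with incomplete information, Math. Oper. Res. 13 (1988) 265--276.

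\bibitem{Balogh} Z. Balogh, On compact Hausdorff spaces of countable tightness, Proc. Amer. Math. Soc. 105 (1989) 755--764.

\bibitem{BJ} T. Bartoszy\'nski, H. Judah, Set Theory: On the Structure of the Real Line, A K Peters, 1995.

\bibitem{BFT} J. Bourgain, D.~H. Fremlin, M. Talagrand, Pointwise compact sets of Baire-measurable functions, Amer. J. Math. 100 (1978) 845--886.

\bibitem{CV} C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{Edgar} G.~A. Edgar, Measurability in a Banach space, II, Indiana Univ. Math. J. 28 (1979) 559--579.

\bibitem{Fedorchuk} V.~V. Fedorchuk, Fully closed mappings and the consistency of some theorems of general topology with the axioms of set theory, Math. USSR-Sb. 28 (1976) 1--26.

\bibitem{Fremlin75} D.~H. Fremlin, Pointwise compact sets of measurable functions, Manuscripta Math. 15 (1975) 219--242.

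\bibitem{Fremlin4} D.~H. Fremlin, Measure Theory, Vol.~4: Topological Measure Spaces, Torres Fremlin, 2003.

\bibitem{FT} D.~H. Fremlin, M. Talagrand, A decomposition theorem for additive set-functions, with applications to Pettis integrals and ergodic means, Math. Z. 168 (1979) 117--142.

\bibitem{Gleason} A.~M. Gleason, Projective topological spaces, Illinois J. Math. 2 (1958) 482--489.

\bibitem{HSS} W. He, X. Sun, Y. Sun, Modeling infinitely many agents, Theoret. Econ. 12 (2017) 771--815.

\bibitem{HS} W. He, Y. Sun, The necessity of nowhere equivalence, arXiv:1307.7168.

\bibitem{IT} A. Ionescu Tulcea, On measurability, pointwise convergence and compactness, Bull. Amer. Math. Soc. 80 (1974) 231--236.

\bibitem{Juhasz} I. Juh\'asz, Cardinal Functions in Topology---Ten Years Later, Math. Centre Tracts 123, Amsterdam, 1980.

\bibitem{KS} H.~J. Keisler, Y. Sun, Why saturated probability spaces are necessary, Adv. Math. 221 (2009) 1584--1607.

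\bibitem{Khan86} M.~A. Khan, Equilibrium points of nonatomic games over a Banach space, Trans. Amer. Math. Soc. 293 (1986) 737--749.

\bibitem{Khan89} M.~A. Khan, On Cournot--Nash equilibrium distributions for games with a nonmetrizable action space and upper semicontinuous payoffs, Trans. Amer. Math. Soc. 315 (1989) 127--146.

\bibitem{OR} E. Odell, H.~P. Rosenthal, A double-dual characterization of separable Banach spaces containing $\ell^1$, Israel J. Math. 20 (1975) 375--384.

\bibitem{Otsuka} M. Otsuka, Regularity properties of distributions of correspondences without countable generation: applications to large games, arXiv:2509.15898 (2025).

\bibitem{SF} S. Shelah, D.~H. Fremlin, Pointwise compact and stable sets of measurable functions, J. Symbolic Logic 58 (1993) 435--455.

\bibitem{Solecki} S. Solecki, Filters and sequences, Fund. Math. 163 (2000) 215--228.

\bibitem{Sun} Y. Sun, Distributional properties of correspondences on Loeb spaces, J. Funct. Anal. 139 (1996) 68--93.

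\bibitem{Talagrand} M. Talagrand, Pettis integral and measure theory, Mem. Amer. Math. Soc. 51 (1984), no.~307.

\end{thebibliography}

\end{document}
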